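\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tT}{\widetilde T}

\title[Fermat clustering for all large parameters]{Clustering with the Fermat distance for every parameter above the critical one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza proved that the sample Fermat distance separates clusters when its parameter $\alpha$ is fixed above a critical value $\alpha_0$. They also argued that sampling noise limits how large $\alpha$ can be. We show that in dimension $d\ge2$ this limit can be removed. The noise created by a large parameter is a sum of two terms, one for each endpoint, and both can be computed from the data. Once they are subtracted, clusters divided by density valleys are separated simultaneously for all $\alpha\in[\alpha_*,\infty)$, for any $\alpha_*>\alpha_0$. The probability of failure is at most $\exp(-cn^{1/d})$, and the power $1/d$ is optimal. The same bound holds for the uncorrected distance when points are assigned to the nearest cluster medoid.
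\end{abstract}

\keywords{Fermat distance, clustering, continuum percolation, first-passage percolation}

\maketitle

\section{Introduction}

Throughout, $\M\subset\R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. The function $f$ is a continuous and strictly positive probability density on $\M$, and $Q_n=\{q_1,\dots,q_n\}$ is an independent sample from $f$. We study the following two distances \cite{HDH,GJS,MD}.

\begin{defn}[Sample and macroscopic Fermat distances]
Given $\al\ge1$, set
\[
D_{Q_n,\al}(x,y)=\min\sum_{j}|x_{j+1}-x_j|^\al,\qquad
D^d_\al(x,y)=\inf_\gamma\int_\gamma f^{-(\al-1)/d}.
\]
The minimum runs over finite sequences in $Q_n$ from $x\in Q_n$ to $y\in Q_n$. The infimum runs over rectifiable curves in $\M$ from $x\in\M$ to $y\in\M$.
\end{defn}

Let $\mu(\al,d)$ be the time constant of Euclidean first-passage percolation \cite{HN}, and write
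\[
T_\al=n^{(\al-1)/d}D_{Q_n,\al},\qquad \Delta_\al=\mu(\al,d)\,D^d_\al .
\]
For fixed $\al>1$, the convergence $T_\al\to\Delta_\al$ is established in \cite{HDH,GJS,FBMG} under various hypotheses. Building on it, Chazal et al.\ \cite[Proposition 3.2]{CFGJPS} proved the following for smooth $f$. If $\al$ is fixed above a critical value $\al_0$, then with probability at least $1-e^{-cn^\gamma}$ each sample point of a cluster is closer to all the points of that cluster than to any point of another one. Here $\gamma$ comes from \cite{FBMG} and is smaller than $1/(\al(d+2\al))$, so the guarantee degenerates as $\al$ grows. On the basis of moment computations and simulations, the authors of \cite{CFGJPS} recommend a window of moderate values of $\al$.

Other consistency results, such as those for spectral clustering \cite{GLMM} and $K$-means \cite{GJSS}, also keep $\al$ fixed. In \cite{GJW} it is perturbed by a quantity of order $1/\log n$. At the other extreme, $D_{Q_n,\al}^{1/\al}$ tends to the single linkage distance as $\al\to\infty$. That distance has guarantees when the clusters have disjoint supports and there is no background noise \cite{MD}, and, after outliers are deleted, when they have lower dimension than the noise \cite{LMM}. For a positive density, single linkage recovers only a fraction of each cluster \cite{Hartigan,Penrose95}. We know of no result that is uniform between these regimes. We obtain one by means of the following correction.

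\begin{defn}[Corrected Fermat distance]
Given a radius $\delta>0$, the \emph{exit cost} of $x\in Q_n$ is
\[
h_\al(x)=\min\{T_\al(x,z): z\in Q_n,\ |z-x|\ge\delta\},
\]
or $0$ if there is no such $z$. The \emph{corrected Fermat distance} is
\[
\tT_\al(x,y)=T_\al(x,y)-h_\al(x)-h_\al(y).
\]
\end{defn}

The function $\tT_\al$ is symmetric. It is not a metric, since it can be negative for nearby points. It is computed from the matrix of Fermat distances in $O(n^2)$ operations, and its values can be compared without knowing $d$. Setting aside the endpoints is a classical device in first-passage percolation \cite{CD}, and local terms were subtracted from the commute distance in \cite{vLRH}.

\medskip

{\bf Contributions.} Our main result, Theorem \ref{thm:main}, says that $\tT_\al$ separates the clusters for all $\al\ge\al_*$ at once, for any $\al_*>\al_0$. The parameter may thus be arbitrarily large and may depend on the data. For fixed $\delta$ the failure probability is at most $\exp(-cn^{1/d})$, and Proposition \ref{ppn:speed} shows that the power $1/d$ is optimal. Theorem \ref{thm:medoid} gives the same guarantee for the nearest-medoid rule with no correction.

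These results come from a limit theorem for $\tT_\al$ that is uniform over $\al\in[\al_*,\infty)$, Theorem \ref{thm:limit}. It also identifies $\lim_{\al\to\infty}\mu(\al,d)^{1/\al}$ as the critical radius of continuum percolation. Lastly, Proposition \ref{ppn:fraction} computes the proportion of points for which the uncorrected criterion survives when $\al\to\infty$. It shows that the correction in Theorem \ref{thm:main} cannot be omitted.

\section{Population clusters and large values of \texorpdfstring{$\alpha$}{the power}}

Let $\mathcal C=(C_i)_{i=1}^m$, $m\ge2$, be disjoint nonempty compact subsets of $\M$. A \emph{triple} is any $(x,y,y')$ with $x,y\in C_i$ and $y'\in C_j$ for some $i\ne j$. The next definition is equivalent, by compactness, to the one in \cite{CFGJPS}.

\begin{defn}[Feasibility]
The family $\mathcal C$ is \emph{$\al$-feasible} if $D_\al^d(x,y)<D_\al^d(x,y')$ for every triple. The \emph{critical parameter} $\al_0\in[1,\infty]$ is the infimum of the $\al'\ge1$ such that $\mathcal C$ is $\al$-feasible for all $\al>\al'$.
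\end{defn}

\subsection{Preliminaries}

The \emph{merge height} \cite{EBW} of $x,y\in\M$ is
\[
H(x,y)=\sup_\gamma\min_\gamma f,
\]
where $\gamma$ runs over curves from $x$ to $y$. It is continuous, $H(x,x)=f(x)$, and $H(x,z)\ge\min\{H(x,y),H(y,z)\}$.

\begin{defn}[Separation]
The family $\mathcal C$ is \emph{separated} if $H(x,y)>H(x,y')$ for every triple.
\end{defn}

In that case $H(y,y')\ge\min\{H(x,y),H(x,y')\}=H(x,y')$ for every triple. By symmetry, $H$ is equal to a constant $H_{ij}$ on $C_i\times C_j$ for $i\ne j$. The \emph{valley level} of $C_i$ is
\begin{equation}\label{eq:valley}
b_i:=\max_{j\ne i}H_{ij}<\min_{C_i\times C_i}H .
\end{equation}

\subsection{Finiteness of the critical parameter}

Separation differs from the condition $\al_0<\infty$ only in that it excludes ties.

\begin{ppn}\label{ppn:pop}
\begin{enumerate}[(i)]
\item For each $\ep>0$, $D_\al^d(x,y)^{1/\al}\to H(x,y)^{-1/d}$ as $\al\to\infty$, uniformly over $|x-y|\ge\ep$.
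\item If $\mathcal C$ is separated, then $\al_0<\infty$. If $\al_0<\infty$, then $H(x,y)\ge H(x,y')$ for every triple.
\item If each $C_i$ is a connected component of a set $\{f\ge a_i\}$, then $\mathcal C$ is separated.
\end{enumerate}
\end{ppn}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\section{Empirical clusters for unbounded \texorpdfstring{$\alpha$}{powers}}

We now pass to the sample and state the main result.

\begin{thm}\label{thm:main}
Let $\mathcal C$ be separated and let $\al_*>\al_0$. There are $\ep,\delta_0,c,K>0$ such that, for every $n$ and every $\delta\in(0,\delta_0]$, the following holds with probability at least $1-Kn^2\exp(-c\,\delta\, n^{1/d})$. For all $\al\in[\al_*,\infty)$ and all triples $(x,y,y')$ of sample points,
\[
\tT_\al(x,y')>0\qquad\text{and}\qquad \tT_\al(x,y)\le e^{-\ep\al}\,\tT_\al(x,y').
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
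\end{proof}

The radius needs no tuning for consistency: $\delta=1/\log n$ works for every $\M$, $f$ and separated $\mathcal C$.

\begin{rem}
The freedom in $\delta$ also gives back the guarantee of \cite{CFGJPS}. Fix $\al>1$ for which $\mathcal C$ is feasible, whether or not it is separated. Take $\delta=\kappa n^{-(\al-1)/(\al d)}$ with $\kappa$ small. On the event of Lemma \ref{lem:short}, a single edge shows that $h_\al\le n^{(\al-1)/d}(2\delta)^\al=(2\kappa)^\al$. Proposition \ref{ppn:bounded} then gives an $\ep>0$ such that $T_\al(x,y)\le T_\al(x,y')-\ep$ for all triples in $Q_n$, with probability at least $1-\exp(-cn^{1/(\al d)})$ for large $n$. This requires only continuity of $f$, and the power of $n$ is larger than in \cite{CFGJPS}.
\end{rem}

For fixed $\delta$, the power of $n$ in Theorem \ref{thm:main} cannot be improved, even for a single value of $\al$.

\begin{ppn}\label{ppn:speed}
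Suppose that $C_1$ and $C_2$ have nonempty interior, and let $\al_*>1$. For each sufficiently small $\delta>0$ there is $K$ such that, for large $n$, with probability at least $\exp(-Kn^{1/d})$, some triple of sample points satisfies $\tT_\al(x,y')<\tT_\al(x,y)$ for all $\al\ge\al_*$.
\end{ppn}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\subsection{Medoids}

Call $y\in Q_n\cap C_i$ \emph{$\al$-reliable} if
\[
D_{Q_n,\al}(x,y)<D_{Q_n,\al}(x,y')\quad\text{for all }x\in Q_n\cap C_i,\ y'\in Q_n\cap C_j,\ j\ne i.
\]
The criterion of \cite{CFGJPS} requires every sample point of every cluster to be reliable. The Fermat $K$-medoids algorithm used in that paper needs this only for the \emph{medoids}, that is, the minimizers of $y\mapsto\sum_{x\in Q_n\cap C_i}D_{Q_n,\al}(x,y)$ over $Q_n\cap C_i$.

\begin{thm}\label{thm:medoid}
Let $\mathcal C$ be separated, with each $C_i$ the closure of its interior, and let $\al_*>\al_0$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-cn^{1/d})$. For all $\al\in[\al_*,\infty)$, every medoid of every cluster is $\al$-reliable.
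\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

On this event the true partition of $Q_n\cap\bigcup_iC_i$ is a fixed point of the $K$-medoids iteration for every $\al\ge\al_*$, distances being computed in the whole sample. We make no claim about convergence from other starting partitions.

\subsection{Example with clutter}\label{sec:example}

Consider a continuous version of the clutter model of \cite{CFGJPS}. Let $f\ge f_0$ on $\M$ and $f=f_1>f_0$ on each $C_i$. Assume that any two points of a cluster are joined inside it by a curve of length at most $l_1$. Assume also that any curve between two clusters has length at least $l_0$ in $\{f=f_0\}$, where $0<l_0\le l_1$. Then $\mathcal C$ is separated and $b_i=f_0$. Comparing $l_1f_1^{-(\al-1)/d}$ with $l_0f_0^{-(\al-1)/d}$, as in \cite{CFGJPS}, gives
\[
\al_0\le1+d\,\frac{\log(l_1/l_0)}{\log(f_1/f_0)} .
\]
Theorem \ref{thm:main} applies to any closed half-line of parameters above this value, however close $f_1/f_0$ is to $1$.

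\section{Variability for large \texorpdfstring{$\alpha$}{powers}}

Take a Poisson process of intensity $\lambda$ in $\R^d$, add the origin, and join points at distance at most $1$. Let $\vartheta(\lambda)$ be the probability that the component of the origin is infinite, and let $\lambda_c=\inf\{\lambda:\vartheta(\lambda)>0\}\in(0,\infty)$.

\subsection{The corrected distance}

The next theorem says that, up to a factor $e^{\ep\al}$ in the remaining term, all the randomness of $T_\al(x,y)$ lies in $h_\al(x)+h_\al(y)$.

\begin{thm}\label{thm:limit}
Let $\al_*>1$ and $\ep>0$. There are $\delta_0,c,K>0$ such that, for every $n$ and every $\delta\in(0,\delta_0]$, with probability at least $1-Kn^2\exp(-c\,\delta\,n^{1/d})$,
\[
e^{-\ep\al}\le\frac{\tT_\al(x,y)}{\mu(\al,d)\,D_\al^d(x,y)}\le e^{\ep\al}
\]
for all $\al\in[\al_*,\infty)$ and all $x,y\in Q_n$ with $|x-y|\ge\ep$. Moreover,
\[
\lim_{\al\to\infty}\mu(\al,d)^{1/\al}=\lambda_c^{1/d}.
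\]
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

In other words, the $\al$-th roots converge uniformly in $\al$. These roots are the normalization used in \cite{MD}. The appearance of $\lambda_c$ agrees with the critical path heuristic for strongly disordered media \cite{AHL}.

The main difficulty is the upper bound. The exit costs can exceed $\Delta_\al$ by a factor exponential in $\al$, so they must cancel with coefficient exactly one. We show that the cheapest path out of a ball passes a vertex from which it is no more expensive to join a large percolation cluster than to finish the exit, up to a negligible error. This is in the spirit of the absorption of invasion percolation by supercritical clusters \cite{CCN}. Our argument uses an event that does not depend on $\al$: in most blocks, no pair of points has its distance in a given narrow range.

\subsection{The uncorrected distance}

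The effect of the exit costs can be measured exactly.

\begin{ppn}\label{ppn:fraction}
Let $\mathcal C$ be separated, with each $C_i$ the closure of its interior. Suppose that $\al_n\to\infty$ and $(\log n)/\al_n\to\tau\in[0,\infty]$. Then, with $\vartheta(\infty)=1$,
\[
\P(q_1\in C_i\text{ and }q_1\text{ is $\al_n$-reliable})\longrightarrow
\int_{C_i}\vartheta\Big(\lambda_c\,e^{\tau}\,\frac{f}{b_i}\Big)\,f\,d\mathrm{vol}.
\]
\end{ppn}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

In the example of Section \ref{sec:example}, the limiting proportion of reliable points is $\vartheta(\lambda_ce^\tau f_1/f_0)$. It is less than $1$ whenever $\tau<\infty$, so Theorem \ref{thm:main} is false for $T_\al$. The case $\tau=0$ corresponds to Penrose's description of single linkage \cite{Penrose95}.

\begin{thebibliography}{99}

\bibitem{AHL} V. Ambegaokar, B. I. Halperin and J. S. Langer. Hopping conductivity in disordered systems. \emph{Phys. Rev. B} 4, 1971.

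\bibitem{AP} P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. \emph{Ann. Probab.} 24, 1996.

\bibitem{CCN} J. T. Chayes, L. Chayes and C. M. Newman. The stochastic geometry of invasion percolation. \emph{Comm. Math. Phys.} 101, 1985.

\bibitem{CFGJPS} F. Chazal, L. Ferraris, P. Groisman, M. Jonckheere, F. Pascal and F. Sapienza. Choosing the parameter of the Fermat distance: navigating geometry and noise. \emph{Trans. Mach. Learn. Res.}, 2024. Numbering as in arXiv:2311.18663.

\bibitem{CD} J. T. Cox and R. Durrett. Some limit theorems for percolation processes with necessary and sufficient conditions. \emph{Ann. Probab.} 9, 1981.

\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. \emph{COLT}, 2015.

\bibitem{FBMG} X. Fern\'andez, E. Borghini, G. Mindlin and P. Groisman. Intrinsic persistent homology via density-based metric learning. \emph{J. Mach. Learn. Res.} 24, 2023.

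\bibitem{GJW} S. Gallo, M. Jonckheere and A. H. Wences. Fermat costs and path-dependent first-passage percolation. arXiv:2611.28268, 2026.

\bibitem{GLMM} N. Garc\'ia Trillos, A. Little, D. McKenzie and J. M. Murphy. Fermat distances: metric approximation, spectral convergence, and clustering algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{GJS} P. Groisman, M. Jonckheere and F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli} 28, 2022.

\bibitem{GJSS} P. Groisman, M. Jonckheere, J. Serres and M. Sued. $K$-means with learned metrics. arXiv:2603.14601, 2026.

\bibitem{Hartigan} J. A. Hartigan. Consistency of single linkage for high-density clusters. \emph{J. Amer. Statist. Assoc.} 76, 1981.

\bibitem{HN} C. D. Howard and C. M. Newman. Euclidean models of first-passage percolation. \emph{Probab. Theory Related Fields} 108, 1997.

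\bibitem{HN2} C. D. Howard and C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. \emph{Ann. Probab.} 29, 2001.

\bibitem{HDH} S. J. Hwang, S. B. Damelin and A. O. Hero III. Shortest path through random points. \emph{Ann. Appl. Probab.} 26, 2016.

\bibitem{LMM} A. Little, M. Maggioni and J. M. Murphy. Path-based spectral clustering: guarantees, robustness to outliers, and fast algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{vLRH} U. von Luxburg, A. Radl and M. Hein. Getting lost in space: large sample analysis of the resistance distance. \emph{NIPS}, 2010.

\bibitem{MD} D. McKenzie and S. Damelin. Power weighted shortest paths for clustering Euclidean data. \emph{Found. Data Sci.} 1, 2019.

\bibitem{MR} R. Meester and R. Roy. \emph{Continuum Percolation}. Cambridge University Press, 1996.

\bibitem{Penrose95} M. D. Penrose. Single linkage clustering and continuum percolation. \emph{J. Multivariate Anal.} 53, 1995.

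\bibitem{Penrose} M. D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{PP} M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. \emph{Adv. in Appl. Probab.} 28, 1996.

\bibitem{Timar} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141, 2013.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Conventions and known results}

Fix $\al_*>1$ and put $L=n^{1/d}$. We consider only $\al\ge\al_*$ and usually omit the subscript $\al$. Constants $c,K>0$ may change from line to line and never depend on $n$, $t$ or $\delta$, unless $\delta$ has been fixed. We write $B(x,\sigma)=\{y\in\M:|y-x|\le\sigma\}$.

The \emph{cost} of a path in $Q_n$ with edges $e$ is $L^{-1}\sum_e(L|e|)^\al$, so that $T$ is the least cost. A \emph{geodesic} is a path of least cost for some $\al\ge\al_*$. An \emph{$s$-path} is a path whose edges satisfy $L|e|\le s$. An $s$-path with at most $KL$ edges costs at most $Ks^\al$. Put
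\[
r(p)=(\lambda_c/f(p))^{1/d},\qquad R(x,y)=(\lambda_c/H(x,y))^{1/d}=\inf_\gamma\max_\gamma r .
\]

An event depending on $n$ and $t$ is \emph{likely at scale $t$} if there are $t_0,c,K>0$ such that it fails with probability at most $Kn^2e^{-ctL}$ for all $n$ and all $t\in(0,t_0]$. This notion is stable under finite intersections and under multiplication of $t$ by a constant. In proving that an event is likely, we may assume that $t$ is small and that $tL$ is large. It also suffices to prove the bound $Kne^{-ctL}$ for the Poisson process of intensity $nf$, which has exactly $n$ points with probability at least $1/(3\sqrt n)$.

We use five known results. In the first three, the particles form a Poisson process of intensity $\lambda$ in $\R^d$. The \emph{$s$-graph} joins particles at distance at most $s$, and $\kappa\in(0,1/2)$ is fixed.

\begin{enumerate}[(K1)]
\item If $\lambda s^d<\lambda_c$, then with probability tending to $1$ as $N\to\infty$, the $s$-graph on the particles in a cube of side $N$ has no component of diameter at least $\kappa N$ \cite[Chapter 10]{Penrose}.
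\item If $\lambda s^d>\lambda_c$, then with probability tending to $1$ it has exactly one such component (\cite{PP}, \cite[Chapter 10]{Penrose}).
\item For $\al>1$, let $T^0(a,a')$ be the least value of $\sum|e|^\al$ over paths between the particles nearest to $a$ and $a'$. Almost surely, $T^0(0,a)/|a|\to\mu(\al,d)\lambda^{-(\al-1)/d}\in(0,\infty)$ as $|a|\to\infty$ (\cite{HN}, \cite[Theorem 1.4]{HN2}).
\item The function $\vartheta$ is continuous on $(\lambda_c,\infty)$ and tends to $1$ at infinity \cite[Chapter 3]{MR}.
\item Call sites of $\Z^d$ adjacent if their $\ell^\infty$-distance is $1$. If $S\subset\Z^d$ is connected and $U$ is a component of its complement, then the sites of $U$ adjacent to $S$ form a connected set. This is \cite[Lemma 2]{Timar}, since triangles generate the cycle space of this graph.
\end{enumerate}
Adjacency in $\Z^d$ always has the meaning given in (K5).

\begin{lem}\label{lem:short}
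It is likely at scale $\delta$ that every point of $\M$ is within $\delta$ of $Q_n$ and that every edge of every geodesic has length at most $\delta$. On this event, for every $\al$ and all $x,y\in Q_n$ with $|x-y|\ge3\delta$, there are sample points $x^\circ\in B(x,2\delta)$ and $y^\circ\in B(y,2\delta)$ such that
\begin{equation}\label{eq:split}
\tT(x,y)\ge T(x^\circ,y^\circ)\ge0 .
\end{equation}
\end{lem}

\begin{proof}
The intrinsic distance of $\M$ is at most $K_\M$ times the Euclidean one, for some $K_\M\ge1$. Choose an integer $k$ with $k(3K_\M/k)^{\al_*}<1$. By a union bound over a net, $Q_n$ is $\delta/k$-dense except with probability $Kne^{-c(\delta L)^d}$. Suppose that it is, and let $u,v\in Q_n$ have $|u-v|=l>\delta$. Cut a shortest curve in $\M$ from $u$ to $v$ into $k$ equal arcs, and move each division point to a nearest sample point. This gives $k$ edges of length at most $3K_\M l/k$. Together they are cheaper than the edge $uv$, for every $\al\ge\al_*$.

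For \eqref{eq:split}, take a geodesic from $x$ to $y$. Let $x^\circ$ be its first vertex at distance at least $\delta$ from $x$, and $y^\circ$ its last vertex at distance at least $\delta$ from $y$. Since $|x^\circ-y|\ge\delta$, the vertex $x^\circ$ does not come after $y^\circ$. Hence $T(x,y)\ge h(x)+T(x^\circ,y^\circ)+h(y)$.
\end{proof}

An \emph{exit path} of $x$ is a geodesic realizing $h(x)$. It ends at its first vertex at distance at least $\delta$ from $x$. On the event of the lemma it lies in $B(x,2\delta)$.

\subsection{Coarse graining}

Near $p\in\M$, write $\M$ as a graph $\phi(u)=p+u+\psi(u)$ over its tangent space, which we identify with $\R^d$. Let $V_\rho=\phi(\{|u|<\rho\})$ and $\bar x=L\phi^{-1}(x)$. Lengths measured between barred points are called \emph{flat}. As $\rho\to0$, the Lipschitz constant of $\psi$ on $\{|u|<3\rho\}$ tends to $0$. Hence
\begin{equation}\label{eq:distortion}
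|\bar x-\bar y|\le L|x-y|\le(1+o_\rho(1))\,|\bar x-\bar y|\qquad(x,y\in V_{3\rho}).
\end{equation}
In barred coordinates, the Poisson process of intensity $nf$ on $V_{3\rho}$ has intensity $f(p)+o_\rho(1)$, uniformly in position and in $n$.

For $N\ge1$, put $\Lambda_k=[-kN,kN]^d$. The \emph{block} of a site $z\in\Z^d$ is $Nz+[-N/2,N/2)^d$. Let $E$ be an event determined by the particles in $\Lambda_{12d}$. A site with $|Nz|\le2\rho L$ is \emph{good} if the barred sample, translated by $-Nz$, belongs to $E$, and \emph{bad} otherwise. The remaining sites are neither good nor bad. Since $d\ge2$ and there are finitely many bad sites, the sites that are not bad have a unique infinite component, which we call $\Omega$.

For a function $W\ge0$, the \emph{$W$-cost} of a path is $\sum_eW(|e|)$. The detours in part (b3) below follow the construction of Antal and Pisztora \cite{AP}. The empty region in the proof of (b2) is the one used in \cite{HN2}.

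\begin{lem}\label{lem:blocks}
For each $\zeta\in(0,1/2]$ there is $\iota=\iota(\zeta,d)>0$ with the following property. Suppose that $E$ has probability greater than $1-\iota$ under the Poisson process of intensity $f(p)$. Let $\rho$ be sufficiently small and $V=V_\rho$. Then there is $K$ such that (a) and (b) are likely at scale $t$.
\begin{enumerate}[(a)]
\item Let $\nu>0$ and $W(l)\ge2\nu l$ for $l\ge N$. Suppose that, on $E$, each path in $\Lambda_4$ whose ends are at distance $l\ge N$ has $W$-cost at least $\nu l$. Then each path in $V$ from $u$ to $v$ has flat $W$-cost at least $\nu\big((1-\zeta)|\bar u-\bar v|-KtL\big)$.
\item Suppose that, on $E$, the block of $0$ is occupied. For each good $z$ choose a sample point $g_z$ with $\bar g_z$ in the block of $z$. Let $G$ be the set of those $g_z$ for which $z\in\Omega$ and the block of $z$ meets $\bar V=L\phi^{-1}(V)$.
\begin{itemize}
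\item[(b1)] Each curve in $\bar V$ of diameter at least $tL/4$ meets the block of a site of $\Omega$. Each point of $V$ is within $t$ of $G$.
\item[(b2)] Each geodesic in $V$ of diameter at least $t$ has a vertex within $K/L$ of $G$.
\item[(b3)] For $u,v\in G$ there are points $y_0=\bar u,\dots,y_J=\bar v$ in good blocks, with consecutive points in equal or adjacent blocks, such that both $NJ$ and $\sum_i|y_{i+1}-y_i|$ are at most $(1+\zeta)|\bar u-\bar v|+KtL$.
\end{itemize}
\end{enumerate}
In addition, $\P(0\notin\Omega)\le\zeta$ for large $n$.
\end{lem}

\begin{proof}
We work with the Poisson process. Constants $c_d,K_d$ depend only on $d$. Let $\zeta'=c_d\zeta$ with $c_d$ small, and let $\ell=tL/(10dN)$.

The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. So for small $\rho$, each site is bad with probability at most $2\iota$. Sites at mutual $\ell^\infty$-distances greater than $24d$ are independent. A given site lies in at most $K_d^k$ connected sets of size $k$, and each of these has $2^k$ subsets. The probability that one of these sets has at least $\zeta'k$ bad sites is therefore at most $\chi^k$, where $\chi=2K_d(2\iota)^{\zeta'/(48d+1)^d}$. Choose $\iota$ so that $\chi\le e^{-1}$. Summing over $k\ge\ell$ and over the $O(n)$ sites that can be bad, we find that the following is likely:
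\begin{equation}\label{eq:animals}
\text{each finite connected $\Gamma$ with $|\Gamma|\ge\ell$ has fewer than $\zeta'|\Gamma|$ bad sites.}
\end{equation}
Assume \eqref{eq:animals}. Then connected sets of bad sites have fewer than $\ell$ elements, and any finite connected $\Gamma$ has at most $\zeta'|\Gamma|+\ell$ bad sites.

\emph{Part (a).} Use flat lengths and put $u_0=\bar u$. As long as $|u_i-\bar v|\ge N$, let $u_{i+1}$ be the successor of the last vertex of the path at distance less than $N$ from $u_i$. The points $u_i$ are at mutual distances at least $N$. Put $l_i=|u_{i+1}-u_i|$ and $\Sigma=\sum_il_i\ge|\bar u-\bar v|-N$.

We claim that the piece from $u_i$ to $u_{i+1}$ has $W$-cost at least $\nu l_i$, unless $l_i\le2N$ and $u_i$ is in a bad block. If $l_i>2N$, its last edge has length at least $l_i/2\ge N$, which suffices. If $l_i\le2N$, any edge of length at least $N$ suffices. If there is no such edge, stop the piece when it first reaches distance at least $l_i$ from $u_i$. The stopped piece stays within $3N$ of $u_i$, and the hypothesis on $E$ applies. This proves the claim.

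The polygon through the $u_i$ meets a connected set of at most $K_d(\Sigma/N+1)$ blocks, and each block contains at most $K_d$ of the $u_i$. Thus the exceptional $l_i$ add up to at most $K_dN(\zeta'(\Sigma/N+1)+\ell)\le\zeta\Sigma+KtL$. This gives (a).

\emph{Part (b1).} Let $U$ be a component of $\Z^d\setminus\Omega$. It is finite. Its sites adjacent to $\Omega$ are bad, form a connected set by (K5), and include all the sites of $U$ that are extreme in some coordinate. So $U$ has $\ell^\infty$-diameter less than $\ell$. The blocks met by the curve form a connected set of larger diameter, which must meet $\Omega$. For the second assertion, use a segment of length $tL/4$ issuing from the given point.

\emph{Part (b2).} Put $\kappa=2^{1-1/\al_*}-1\in(0,1)$. For $0<a\le b$ and $\al\ge\al_*$,
\[
(a+\kappa a)^\al+(b+\kappa a)^\al\le(a+b)^\al .
\]
Indeed, this holds for $b=a$, and the right side grows faster in $b$. Consider an edge $uv$ of a geodesic, a point $o=(1-\theta)u+\theta v$ with $\theta\in[0,1]$, and let $a=\min\{\theta,1-\theta\}|u-v|$. By the inequality, no sample point is at distance less than $\kappa a$ from $o$.

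By (b1) we can choose the edge and $\theta$ so that $y=(1-\theta)\bar u+\theta\bar v$ lies in the block of some $z\in\Omega$. For small $\rho$ we have $|o-\phi(y/L)|\le2\operatorname{Lip}(\psi)\,a\le\kappa a/2$. Therefore
\[
\kappa a\le|o-g_z|\le\kappa a/2+2\sqrt d\,N/L .
\]
Hence $a\le K/L$, and the endpoint nearer to $o$ is within $K/L$ of $g_z\in G$.

\emph{Part (b3).} Cut $[\bar u,\bar v]$ into $k=\lceil|\bar u-\bar v|/N\rceil$ equal steps. The sites $z_0,\dots,z_k$ of the division points are successively equal or adjacent, and $z_0,z_k\in\Omega$. Let $S$ be the union of the bad components that contain some $z_i$. Then $|S|\le\zeta'(k+1+|S|)+\ell$, so $|S|\le2\zeta'(k+1)+2\ell$.

Let $S_1$ be the first bad component visited. Let $z_i$ precede the first visit to it, and let $z_j$ follow the last. Then $z_i\in\Omega$, and $z_j$ is joined to $z_k\in\Omega$ outside $S_1$. So both lie in the infinite component of $\Z^d\setminus S_1$. By (K5), they are joined by a self-avoiding path of sites outside $S_1$ and adjacent to it. None of these sites is bad, so $z_j\in\Omega$. Replace the steps from $i$ to $j$ by steps through these blocks, and continue from $z_j$.

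Each bad component is treated at most once. We thus add at most $3^d|S|$ steps, each of length at most $2\sqrt d\,N$, and the two bounds follow. All the sites used are within $\ell^\infty$-distance $\ell+1$ of some $z_i$. For small $t$ they satisfy $|Nz|\le2\rho L$, so they are good.

\emph{The last assertion.} If $0\notin\Omega$, the argument for (b1) gives, for some $k\ge1$, a connected set of $k$ bad sites in $[-k,k]^d$. This has probability at most $\sum_k(2k+1)^d\chi^k$, which is at most $\zeta/2$ for small $\iota$. By the Poisson approximation of the binomial law, the sample and the Poisson process can be coupled to agree on $V_{3\rho}$ except with probability $o_\rho(1)$, uniformly in $n$.
\end{proof}

\subsection{Bounded parameters}

\begin{ppn}\label{ppn:bounded}
Let $A>\al_*$ and $\ep>0$. It is likely at scale $\delta$ that, for all $\al\in[\al_*,A]$:
\begin{enumerate}[(i)]
\item $\tT(x,y)\le\Delta_\al(x,y)+\ep$ for all $x,y\in Q_n$;
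\item $\tT(x,y)\ge\Delta_\al(x,y)-\ep$ for all $x,y\in Q_n$ with $|x-y|\ge3\delta$;
\item each point of $\M$ is within $\delta$ of a sample point $u$ with $h(u)\le\ep$.
\end{enumerate}
Moreover, $\Delta_\al(x,y)$ is jointly continuous in $(\al,x,y)$.
\end{ppn}

\begin{proof}
Fix $\beta\in[\al_*,A]$ and a small $\eta>0$, and write $\Delta=\Delta_\beta$. We first treat all $\al$ close to $\beta$.

\emph{Step 1: local estimates.} Let $p\in\M$ and $\nu=\mu(\beta,d)f(p)^{-(\beta-1)/d}$. For a compact interval $I\ni\beta$, let $W_-(l)$ and $W_+(l)$ be the minimum and the maximum of $l^\al$ over $\al\in I$. Let $E(I,\eta)$ be the event that:
\begin{itemize}
\item each point of $\Lambda_2$ is at distance less than $N/2$ from a particle;
\item for all $a,a'\in\Lambda_2$, the particles nearest to $a$ and $a'$ (ties broken lexicographically) are joined in $\Lambda_{12d}$ by a path of $W_+$-cost at most $\nu(|a-a'|+\eta N)$;
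\item each path in $\Lambda_4$ with ends at distance $l\ge N$ has $W_-$-cost at least $(1-\eta)\nu l$.
\end{itemize}
Apply (K3), with exponent $\beta$ and intensity $f(p)$, around the points of a net in $\Lambda_4$ whose mesh is a small multiple of $N$. The triangle inequality gives
\[
N^{-1}\sup_{a,a'\in\Lambda_4}\big|T^0(a,a')-\nu|a-a'|\big|\longrightarrow0\quad\text{in probability.}
\]
A vertex $w$ of an optimal path between particles of $\Lambda_3$ then has $T^0(0,w)\le(9\sqrt d\,\nu+o(1))N$, so it lies in $\Lambda_{12d}$ by (K3). Hence $\P(E(\{\beta\},\eta/2))\to1$.

Fix $N$ such that this probability exceeds $1-\iota(\eta,d)$ and $N^{\beta-1}>2\nu$. A finite configuration has finitely many self-avoiding paths, and their costs are continuous in $\al$. So each configuration in $E(\{\beta\},\eta/2)$ belongs to $E(I,\eta)$ once $I$ is small enough. We can therefore choose a neighbourhood $I\subset(1,\infty)$ of $\beta$ such that $\P(E(I,\eta))>1-\iota(\eta,d)$ and $W_-(l)\ge2\nu l$ for $l\ge N$.

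Use Lemma \ref{lem:blocks} with $\zeta=\eta$ and $t=\delta$, together with Lemma \ref{lem:short}. Note that $\Delta(u,v)/|u-v|\to\nu$ as $u,v\to p$. For small $\rho$, parts (a) and (b3) and \eqref{eq:distortion} give, for all $\al\in I\cap[\al_*,\infty)$,
\begin{gather}
\text{each path in $V$ from $u$ to $v$ costs at least }(1-3\eta)\Delta(u,v)-K\delta,\label{eq:loclow}\\
T(u,v)\le(1+3\eta)\Delta(u,v)+K\delta\quad\text{for }u,v\in G.\label{eq:locup}
\end{gather}
Now let $x\in Q_n$ satisfy $B(x,2\delta)\subset V$. By (b2), a vertex of its exit path is joined to $G$ by an edge of cost at most $K^\al/L\le\delta$. So there is $x^*\in G$ with
\begin{equation}\label{eq:star}
|x^*-x|\le3\delta,\qquad T(x,x^*)\le h(x)+\delta .
\end{equation}
By (b1), $G$ has a point at distance between $\delta$ and $3\delta$ from $x$. Thus \eqref{eq:locup} gives
\begin{equation}\label{eq:hsmall}
h(x)\le K\delta\quad\text{if, in addition, }x\in G.
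\end{equation}

\emph{Step 2: global estimates.} Cover $\M$ by finitely many such sets $V$, and let $I$ now be the intersection of their intervals with $[\al_*,\infty)$. Choose $\sigma>0$ so that each ball $B(w,2\sigma)$ lies in one of the sets.

Cut a geodesic from $u$ to $v$ each time it reaches distance at least $\sigma$ from the previous cut. Each piece lies in one of the sets $V$. For all pieces but the last, the term $K\delta$ in \eqref{eq:loclow} is at most $\eta$ times the $\Delta$-distance between the ends, if $\delta$ is small. Summing gives $T(u,v)\ge(1-4\eta)\Delta(u,v)-K\delta$. By \eqref{eq:split},
\begin{equation}\label{eq:globlow}
\tT(x,y)\ge(1-4\eta)\Delta(x,y)-K\delta\qquad(|x-y|\ge3\delta).
\end{equation}

For the upper bound, take points $w_0=x,\dots,w_J=y$ along a $\Delta$-shortest curve, with $|w_{i+1}-w_i|\le\sigma$ and $1\le J\le K$. Choose $V_i\supset B(w_i,2\sigma)$ in the cover, with its set $G_i$. Let $v_0=x^*\in G_0$ and $u_J=y^*\in G_{J-1}$. For $0<i<J$, choose $u_i\in G_{i-1}$ within $\delta$ of $w_i$, and let $v_i=u_i^*\in G_i$. Then $T(u_i,v_i)\le K\delta$ by \eqref{eq:star} and \eqref{eq:hsmall}. Bounding each $T(v_i,u_{i+1})$ by \eqref{eq:locup}, we obtain
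\begin{equation}\label{eq:globup}
\tT(x,y)\le(1+3\eta)\Delta(x,y)+K\delta .
\end{equation}

\emph{Step 3: uniformity in $\al$.} Fix $\al\in I$. The bounds \eqref{eq:globlow} and \eqref{eq:globup} can also be proved with $\al$ in place of $\beta$ and with an arbitrarily small $\eta'$ in place of $\eta$. For small fixed $\delta$ and large $n$, both versions hold together with positive probability, on a $\delta$-dense sample. Letting $\delta\to0$ and then $\eta'\to0$ gives the deterministic inequality $|\Delta_\al-\Delta_\beta|\le4\eta\Delta_\beta$. This proves the continuity statement. For small $\eta$ it also gives (i) and (ii) on $I$, while (iii) follows from (b1) and \eqref{eq:hsmall}. Finitely many such intervals cover $[\al_*,A]$.
\end{proof}

\subsection{Large parameters}

The events in the next two lemmas do not depend on $\al$.

\begin{lem}\label{lem:sub}
Let $p\in\M$ and $0<s<r(p)$. There are an open set $V\ni p$ and constants $c,K>0$ such that the following is likely at scale $t$. In each path in $V$ from $u$ to $v$, the edges longer than $s/L$ have total length at least $c|u-v|-Kt$. In particular, the path costs at least $(c|u-v|-Kt)s^{\al-1}$ for every $\al$.
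\end{lem}

\begin{proof}
Let $E$ be the event that the $s$-graph in $\Lambda_4$ has no component of diameter at least $N$. By (K1), Lemma \ref{lem:blocks} applies with $\zeta=1/2$ for some large $N>s$. Use part (a) with $W(l)=l\,\mathbf 1_{\{l>s\}}$ and $\nu=s/(8\sqrt d\,N)$, and then \eqref{eq:distortion}.
\end{proof}

\begin{lem}\label{lem:super}
Let $p\in\M$ and $r(p)<s_0\le s$. There are an open set $V\ni p$ and constants $K,\xi>0$ such that it is likely at scale $t$ that some $G\subset Q_n$ has the following properties.
\begin{enumerate}[(a)]
\item Any two points of $G$ are joined by an $s_0$-path with at most $KL$ edges.
\item Each point of $V$ is within $t$ of $G$.
\item Each $e^{\xi}s$-path in $V$ of diameter at least $t$ has a vertex that is joined to $G$ by an $e^{-\xi}s$-path with at most $K$ edges.
\item Each geodesic in $V$ of diameter at least $t$ has a vertex within $K/L$ of $G$.
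\end{enumerate}
\end{lem}

\begin{proof}
Fix $\zeta\in(0,1/2]$ and $s_1\in(r(p),s_0)$. Call a component \emph{large} if its diameter is at least $N/4$. Let $E$ be the event that:
\begin{enumerate}[(E1)]
\item the $s_1$-graph and the $s$-graph in $\Lambda_3$ each have exactly one large component, and the $s_1$-graph in the block of $0$ has a large component;
\item $\Lambda_3$ contains at most $K_1$ particles, and no two of them have their distance in $[e^{-2\xi}s,e^{2\xi}s]$.
\end{enumerate}
Choose $N\ge4s$ large, using (K2), and then $K_1$ large and $\xi\le1/2$ small, so that $\P(E)>1-\iota(\zeta,d)$. Apply Lemma \ref{lem:blocks}(b), taking $g_z$ in a large $s_1$-component of the block of $z$. Take $\rho$ so small that the factor in \eqref{eq:distortion} is at most $\min\{e^\xi,s_0/s_1\}$. Properties (b) and (d) are (b1) and (b2).

If $z$ and $z'$ are adjacent good sites, then $\bar g_z$ and $\bar g_{z'}$ both lie in the unique large $s_1$-component of $Nz+\Lambda_3$. So $g_z$ and $g_{z'}$ are joined by an $s_0$-path with at most $K_1$ edges, and (b3) gives (a).

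For (c), the flat polygon of the path meets the block of some $z\in\Omega$, by (b1). Its edges have flat length at most $N/2$, and it does not stay in $Nz+\Lambda_3$. It therefore has a subpath in $Nz+\Lambda_3$ of diameter at least $N$. By (E2), the edges of this subpath have flat length less than $s$. By (E1), it is connected to $\bar g_z$ in the $s$-graph of $Nz+\Lambda_3$. By (E2) again, a self-avoiding connection has at most $K_1$ edges, each of flat length less than $e^{-2\xi}s$. It is thus an $e^{-\xi}s$-path.
\end{proof}

\begin{ppn}\label{ppn:large}
For each $\ep>0$ there is $A$, independent of $n$ and $\delta$, such that it is likely at scale $\delta$ that, for all $\al\ge A$:
\begin{enumerate}[(i)]
\item $\tT(x,y)\le(e^{\ep}R(x,y))^\al$ for all $x,y\in Q_n$;
\item $\tT(x,y)\ge(e^{-\ep}R(x,y))^\al$ for all $x,y\in Q_n$ with $|x-y|\ge\ep$;
\item each $p\in\M$ is within $\delta$ of a sample point $u$ with $h(u)\le(e^\ep r(p))^\al$.
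\end{enumerate}
\end{ppn}

\begin{proof}
Fix $s_0>0$ such that $F=\{r\le e^{-\ep/4}s_0\}$ is nonempty. We claim that there are $A$ and $K$ such that it is likely at scale $\delta$ that, for all $\al\ge A$,
\begin{equation}\label{eq:level}
\tT(x,y)\le Ks_0^\al\quad\text{whenever $x,y\in Q_n$ are joined by a curve in $F$.}
\end{equation}

\emph{Step 1: a finite family of networks.} Apply Lemma \ref{lem:super} with $s=s_0$ at each point of $F$, and extract a finite cover of $F$. Call its members \emph{base sets}. Let $S>s_0$ exceed all their constants $K$. Next apply the lemma to each $(p,s)\in F\times[s_0,S]$. By compactness there are finitely many $(V_k,s_k,\xi_k)$ such that the sets
\[
V_k\times\{s:|\log(s/s_k)|<\xi_k/2\}
\]
cover $F\times[s_0,S]$. Add the base sets to this list. Let $G_k$ be the corresponding subsets of $Q_n$, let $K_*$ be the largest of their constants, and let $\xi=\min_k\xi_k$. Choose an integer $J\ge3$ and a number $A\ge\al_*$ with
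\[
e^{(J-2)\xi/4}s_0\ge S,\qquad e^{A\xi/4}\ge K_* .
\]
None of these choices involves $\delta$. We work on the events of Lemmas \ref{lem:short} and \ref{lem:super} at scale $t=\delta/(2J)$.

\emph{Step 2: joining the networks.} Suppose that $V_k$ meets a base set $V_{k'}$, and fix $w\in V_k\cap V_{k'}$. By (a) and (b), some point of $G_k$ within $t$ of $w$ starts an $s_0$-path with at most $K_*L$ edges that reaches distance $t$ from its start. Stop the path when it first does so. For small $t$ it lies in $V_{k'}$, so (c) joins it to $G_{k'}$ by an $s_0$-path with at most $K_*$ edges. Using (a) again,
\begin{equation}\label{eq:glue}
T(u,v)\le4K_*s_0^\al\qquad(u\in G_k,\ v\in G_{k'}).
\end{equation}

\emph{Step 3: cancelling the exit cost.} Let $x\in Q_n\cap F$ and $\al\ge A$. We show that, for some $k$ with $x\in V_k$,
\begin{equation}\label{eq:absorb}
T(x,G_k)\le h(x)+s_0^\al .
\end{equation}
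Let $\pi$ be an exit path of $x$, ending at $z$. For $j=1,\dots,J$, cut it at its first vertex at distance at least $j\delta/J$ from $x$. Its edges have length at most $t$, so the pieces $\pi_1,\dots,\pi_J$ have diameter at least $t$. Put
\[
M_j=\max\big\{s_0,\ \max\{L|e|:e\in\pi_j\cup\dots\cup\pi_J\}\big\}.
\]
This sequence is nonincreasing. Each vertex $v$ of $\pi$ satisfies $h(x)=T(x,v)+T(v,z)$. It is therefore enough to find one with $T(v,G_k)\le T(v,z)+s_0^\al$.

Suppose first that $M_2>S$. For small $\delta$, some base set $V_k$ contains $B(x,2\delta)$. By (d), $\pi_1$ has a vertex $v$ within $S/L$ of $G_k$. An edge longer than $S/L$ comes after $v$, so $T(v,G_k)\le T(v,z)$.

Suppose next that $M_2\le S$. By the choice of $J$, there is $j$ with $2\le j<J$ and $M_j\le e^{\xi/4}M_{j+1}$. For small $\delta$, uniformly in $x$ and $M_j$, there is $k$ with $B(x,2\delta)\subset V_k$ and $|\log(M_j/s_k)|<\xi_k/2$. Then $\pi_j$ is an $e^{\xi_k}s_k$-path in $V_k$. By (c), one of its vertices $v$ is joined to $G_k$ by at most $K_*$ edges $e$, each with
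\[
L|e|\le e^{-\xi_k}s_k\le e^{-\xi/2}M_j\le e^{-\xi/4}M_{j+1}.
\]
Hence $T(v,G_k)\le K_*e^{-\al\xi/4}M_{j+1}^\al/L\le M_{j+1}^\al/L$. Either $M_{j+1}=s_0$, or an edge of cost $M_{j+1}^\al/L$ comes after $v$. In both cases $T(v,G_k)\le T(v,z)+s_0^\al$. This proves \eqref{eq:absorb}.

\emph{Step 4: proof of (i) and (iii).} A curve in $F$ from $x$ to $y$ yields a chain of distinct overlapping base sets, the first containing $x$ and the last containing $y$. Use \eqref{eq:absorb} at both ends and \eqref{eq:glue} along the chain. This gives \eqref{eq:level}. Also, by (a) and (b), each $p\in F$ is within $\delta$ of a point $u$ of some $G_k$ with $h(u)\le K_*s_0^\al$, because $G_k$ contains points at distance at least $\delta$ from $u$.

Now let $s_0$ run over a finite set of powers of $e^{\ep/2}$, chosen so that each value $R$ in the range of $r$ satisfies $e^{\ep/4}R<s_0\le e^{3\ep/4}R$ for one of them. If $R=R(x,y)$, then $x$ and $y$ are joined by a curve in the corresponding $F$. If $R=r(p)$, then $p\in F$. Enlarging $A$ so that $e^{A\ep/4}$ exceeds all the constants gives (i) and (iii).

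\emph{Step 5: proof of (ii).} For each $p$, apply Lemma \ref{lem:sub} with $s=e^{-\ep/4}r(p)$, and shrink $V$ so that $r\le e^{\ep/4}r(p)$ on it. Extract a finite cover of $\M$. Choose $\sigma\le\ep/4$ so that each $B(w,2\sigma)$ lies in one of its members.

Take $x^\circ,y^\circ$ from \eqref{eq:split} and a geodesic between them. Joining consecutive points of $x,x^\circ,\dots,y^\circ,y$ by shortest curves in $\M$ gives a curve on which $\max r\ge R(x,y)$. So, for small $\delta$, the geodesic has a vertex $w$ with $r(w)\ge e^{-\ep/4}R(x,y)$. Since $|x^\circ-y^\circ|\ge\ep/2$, it has a subpath in $B(w,2\sigma)$ from $w$ to a point at distance at least $\sigma$. By Lemma \ref{lem:sub}, this subpath costs at least $\frac12c\sigma s^{\al-1}$, where $s\ge e^{-\ep/2}r(w)\ge e^{-3\ep/4}R(x,y)$. This gives (ii) after enlarging $A$.
\end{proof}

\subsection{Proofs of the results in Sections 2--4}\label{app:main}

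\begin{proof}[Proof of Proposition \ref{ppn:pop}]
Fix $\eta>0$. Cover $\M$ by finitely many open intrinsic balls on each of which $f$ varies by a factor of at most $e^\eta$. Take a curve from $x$ to $y$ in $\{f\ge e^{-\eta}H(x,y)\}$. The balls that it meets contain a chain from $x$ to $y$ without repetitions. Hence, for all $x,y$,
\[
D_\al^d(x,y)\le K\big(e^{-2\eta}H(x,y)\big)^{-(\al-1)/d},
\]
with $K$ independent of $\al$. Conversely, each curve from $x$ to $y$ has a point where $f\le H(x,y)$. If $|x-y|\ge\ep$, it thus has an arc of length $c(\eta,\ep)>0$ on which $f\le e^\eta H(x,y)$. These two bounds give (i). Together with \eqref{eq:valley}, they give the first claim of (ii). The second claim follows from (i) if $x\ne y$, and is trivial if $x=y$.

For (iii), let $x\in C_i$, and let $U_\eta$ be the component of $x$ in the open set $\{f>a_i-\eta\}$. It is path connected and contains $C_i$, so $H(x,\cdot)\ge a_i$ on $C_i$. If $H(x,y')\ge a_i$, then $y'$ lies in the intersection of the closures of the $U_\eta$. This is a decreasing intersection of compact connected sets, so it is a connected subset of $\{f\ge a_i\}$. Hence $y'\in C_i$.
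\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\eta>0$, and take $A$ from Proposition \ref{ppn:large} with $\eta$ in place of $\ep$. Fix $\al\ge A$. For small fixed $\delta$ and large $n$, that proposition holds with positive probability together with Proposition \ref{ppn:bounded} at this $\al$, with any prescribed error. Letting $\delta$ and the error tend to $0$ gives the deterministic bounds
\[
(e^{-\eta}R(x,y))^\al\le\Delta_\al(x,y)\le(e^{\eta}R(x,y))^\al\qquad(\al\ge A,\ |x-y|>\eta).
\]
Since $\eta$ is arbitrary, Proposition \ref{ppn:pop}(i) gives $\mu(\al,d)^{1/\al}\to\lambda_c^{1/d}$. For $\eta=\ep/2$, these bounds and Proposition \ref{ppn:large} prove the theorem for $\al\ge A$. For $\al\in[\al_*,A]$ and $|x-y|\ge\ep$, the continuous function $\Delta_\al(x,y)$ is bounded away from $0$, and Proposition \ref{ppn:bounded} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
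Put $R_i=(\lambda_c/b_i)^{1/d}$. By \eqref{eq:valley}, every sufficiently small $\eta>0$ satisfies $R\le e^{-5\eta}R_i$ on $C_i\times C_i$ for all $i$. Fix such an $\eta$, smaller than the distance between any two clusters. Since $R\ge R_i$ on $C_i\times C_j$ for $j\neq i$, Proposition \ref{ppn:large} gives $A>\al_*$ such that it is likely that
\begin{equation}\label{eq:gap}
\tT(x,y)\le(e^{-4\eta}R_i)^\al,\qquad\tT(x,y')\ge(e^{-\eta}R_i)^\al
\end{equation}
for all $\al\ge A$ and all sample triples with $x\in C_i$. This settles the range $\al\ge A$.

Let $\omega$ be the minimum of $\Delta_\al(x,y')-\Delta_\al(x,y)$ over all triples and all $\al\in[\al_*,A]$. It is positive by continuity and compactness, because $\al_*>\al_0$. Proposition \ref{ppn:bounded} with error $\omega/4$ gives $\tT(x,y)\le\tT(x,y')-\omega/2$ and $0<\tT(x,y')\le K$ on this range. It remains to choose $\ep\le3\eta$ with $e^{-\ep A}\ge1-\omega/(2K)$.
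\end{proof}

\begin{proof}[Proof of Proposition \ref{ppn:speed}]
Take distinct interior points $p_1,p_2$ of $C_1$ and an interior point $p_3$ of $C_2$. Since $d\ge2$, there is a smooth simple arc from $p_1$ to $p_3$ that avoids $p_2$. Apply Lemma \ref{lem:sub} at $p_2$ with some $s<r(p_2)$. Choose $\sigma$ so that $B(p_2,3\sigma)$ lies in $V$ and misses the arc, and fix a small $\delta\le\sigma/8$.

Let $\mathcal H$ be the event that the sample is as dense as in the proof of Lemma \ref{lem:short}, and that each path in $B(p_2,3\sigma)$ with ends at distance at least $\sigma/2$ has edges longer than $s/L$ of total length at least $c_1$. For suitable $c_1,c_2>0$ and large $n$, a sample of any size between $n/2$ and $n$ satisfies $\mathcal H$ except with probability $e^{-c_2L}$.

Let $\kappa>0$ be small. Place $k\le KL/\kappa$ disjoint balls of radius $\kappa/(4L)$ along the arc, from $p_1$ to $p_3$, with consecutive centres at distance at most $2\kappa/L$. Their total probability is at most $K\kappa^{d-1}L/n$. If $\kappa$ is small, $n-k$ independent points avoid them with probability at least $e^{-c_2L/2}$. So these points avoid the balls and satisfy $\mathcal H$ with probability at least $\frac12e^{-c_2L/2}$. Each ball has probability at least $c_\kappa/n$. Summing over the labels of the points placed in the balls, we see that with probability at least
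\[
(n-k)^k(c_\kappa/n)^k\cdot\tfrac12e^{-c_2L/2}\ge e^{-K_\kappa L}
\]
each ball contains exactly one point and the other points satisfy $\mathcal H$. The whole sample then satisfies $\mathcal H$, since the balls miss $B(p_2,3\sigma)$.

Let $x$ and $y'$ be the points in the first and last balls, and let $y$ be a sample point within $\delta$ of $p_2$. Then $\tT(x,y')\le k(3\kappa)^\al/L\le K(3\kappa)^{\al-1}$, with $K$ independent of $\kappa$. On the other hand, stop a geodesic from $y^\circ$ to $x^\circ$ when it first leaves $B(p_2,\sigma)$. By \eqref{eq:split} and $\mathcal H$, we get $\tT(x,y)\ge c_1s^{\al-1}$. For small $\kappa$, this exceeds $K(3\kappa)^{\al-1}$ for all $\al\ge\al_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:medoid}]
Keep the notation of the proof of Theorem \ref{thm:main}, with $A$ so large that $e^{3\eta A}>5$. Fix a small $\delta$. We work on the events of Lemma \ref{lem:short}, of Proposition \ref{ppn:large} with error $\eta$, and of Proposition \ref{ppn:bounded} with error $\ep=\omega/20$. By Hoeffding's inequality and a finite cover, we may also assume that no ball of radius $3\delta$ contains more than a quarter of any $Q_n\cap C_i$. This last event fails with probability at most $Ke^{-cn}$. For every triple,
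\begin{equation}\label{eq:identity}
T(x,y')-T(x,y)=\tT(x,y')-\tT(x,y)+h(y')-h(y).
\end{equation}
It is therefore enough to bound the exit cost of a medoid $y$ of $C_i$.

Call $x\in Q_n\cap C_i$ \emph{far} if $|x-y|\ge3\delta$. Suppose that $u\in Q_n\cap C_i$ and $b>0$ satisfy
\[
h(u)\le b,\qquad\tT(y,u)\le b,\qquad\tT(x,u)-\tT(x,y)\le b\quad\text{for all far }x.
\]
Then $T(x,y)-T(x,u)\ge h(y)-2b$ for far $x$. For the other $x$, the triangle inequality gives $T(x,y)-T(x,u)\ge-T(y,u)\ge-h(y)-2b$. The average over $Q_n\cap C_i$ is at most $0$, since $y$ is a medoid. At least three quarters of the points are far, so $h(y)\le4b$.

If $\al\ge A$, take $u$ from Proposition \ref{ppn:large}(iii), near an interior point of $C_i$. By \eqref{eq:split} and \eqref{eq:gap}, we can take $b=(e^{-4\eta}R_i)^\al$. Then \eqref{eq:identity} is at least $(e^{-\eta}R_i)^\al-5b>0$.

Now let $\al\le A$. Fix finitely many interior points of $C_i$ such that each point of $C_i$ is within $\Delta_\al$-distance $\ep/2$ of one of them, for all $\al\in[\al_*,A]$. For small $\delta$, Proposition \ref{ppn:bounded}(iii) then gives $u\in Q_n\cap C_i$ with $h(u)\le\ep$ and $\Delta_\al(y,u)\le\ep$. We can take $b=3\ep$, and \eqref{eq:identity} is at least $\omega-14\ep>0$.
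\end{proof}

\begin{proof}[Proof of Proposition \ref{ppn:fraction}]
Write $\al=\al_n$, so that $L^{1/\al}\to e^{\tau/d}$. Take $\delta=1/\log n$ and an arbitrarily small $\eta$ as in \eqref{eq:gap}. With probability tending to $1$, the following two implications hold for all $y\in Q_n\cap C_i$.

If $h(y)\le(e^{-2\eta}R_i)^\al$, then $y$ is reliable, by \eqref{eq:gap} and \eqref{eq:identity}.

If $h(y)\ge(e^{2\eta}R_i)^\al$, then $y$ is not reliable. To see this, choose $j$ with $H_{ij}=b_i$, so that $R=R_i$ on $C_i\times C_j$ and $r\le R_i$ on $C_j$. Proposition \ref{ppn:large}(iii) gives $y'\in Q_n\cap C_j$ with $h(y')\le(e^\eta R_i)^\al$. Take $x\in Q_n\cap C_i$ with $|x-y|\ge3\delta$. Then \eqref{eq:identity} is at most $2(e^\eta R_i)^\al-h(y)<0$.

It remains to estimate $h(q_1)$ given $q_1=p\in C_i$. In the chart at $p$, the barred points of $q_2,\dots,q_n$ converge to a Poisson process of intensity $f(p)$, in total variation on bounded sets. Lemmas \ref{lem:blocks} and \ref{lem:super} apply to these $n-1$ points with the same $L$, because a Poisson variable of mean $n$ takes the values $n-1$ and $n$ with equal probability.

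Suppose that $\tau<\infty$, and put $s=e^{\tau/d+3\eta}R_i$. For large $n$, the inequality $h(p)<(e^{2\eta}R_i)^\al$ implies $h(p)<s^\al/L$. The exit path is then an $s$-path, so the component of the origin in the flat $s$-graph leaves any given cube. Letting the cube grow gives
\begin{equation}\label{eq:fracup}
\limsup_{n\to\infty}\P\big(h(p)<(e^{2\eta}R_i)^\al\mid q_1=p\big)\le\vartheta\big(\lambda_ce^{\tau+3d\eta}f(p)/b_i\big).
\end{equation}

For the lower bound, let $\tau'\in[0,\tau]$ be finite, and put $s_0=e^{-4\eta}R_i>r(p)$ and $s=e^{\tau'/d}s_0$. Use the construction of Lemma \ref{lem:super}, with $\zeta$ arbitrarily small and with the factor in \eqref{eq:distortion} at most $e^\eta$. With probability at least $\vartheta(f(p)s^d)-\zeta-o(1)$, the conclusions of that lemma hold, $0\in\Omega$, and the flat $s$-graph joins the origin to the complement of $\Lambda_3$. By (E1) and (E2), $p$ is then joined to $g_0\in G$ by an $e^\eta s$-path with at most $K$ edges. By (a) and (b) of that lemma,
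\[
h(p)\le K(e^\eta s)^\al/L+Ks_0^\al\le(e^{-2\eta}R_i)^\al
\]
for large $n$. Since $\zeta$ is arbitrary,
\begin{equation}\label{eq:fraclow}
\liminf_{n\to\infty}\P\big(h(p)\le(e^{-2\eta}R_i)^\al\mid q_1=p\big)\ge\vartheta\big(\lambda_ce^{\tau'-4d\eta}f(p)/b_i\big).
\end{equation}
Integrate \eqref{eq:fracup} and \eqref{eq:fraclow} against $f$ over $C_i$, using Fatou's lemma, and let $\eta\to0$ and $\tau'\to\tau$. Since $f>b_i$ on $C_i$, the result follows from (K4). When $\tau=\infty$, the upper bound is trivial.
\end{proof}

\end{document}
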